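\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\survey}{\textsf{CBwK-Survey}}
\newcommand{\fit}{\textsf{CBwK-Survey-Fit}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}

\title{Budgeted Combinatorial Bandits with Arbitrarily Dependent Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits in which any subset of $n$ arms may be pulled in each of $T$ rounds, subject only to a total budget $B$. Arms pulled in the same round face the same task, so their rewards may be dependent. We characterize the minimax regret around \emph{every} joint reward distribution, for all costs and budgets. Up to lower-order terms and a factor polylogarithmic in the ratio of the cost of all $nT$ pulls to $B$, it equals $\Phi\sqrt T$. The quantity $\Phi$ is built from the variance that an arm retains once the other arms of a group have been observed. In particular, for binary rewards whose possible outcome vectors have VC dimension $d$, unit costs and $B=T$, the regret is $\tilde O(\sqrt{dT}+n)$ in place of $\sqrt{nT}$. Our algorithm, \survey, occasionally pulls a very large super-arm and predicts the rewards that it does not see. We prove that large super-arms are necessary. A cap on the number of pulls per round can increase the regret by a factor of nearly $\sqrt n$, even when the optimal allocation pulls one arm per round.
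\end{abstract}

\section{Introduction}

In a stochastic Multi-Armed Bandit (MAB), an algorithm pulls one of $n$ arms in each of $T$ rounds and sees the reward of that arm. The minimax regret is of order $\sqrt{nT}$ \cite{Auer,AB}. The factor $n$ is the price of learning about each arm separately. Dependence among the rewards of one round is of no help, because the algorithm never sees two of them.

Applications often allow several pulls at a time and charge for each. These features lead to Combinatorial MABs \cite{Chen} and to Bandits with Knapsacks \cite{BKS}. Das, Jain and Gujar \cite{DJG} study a combination of the two, \emph{Combinatorial Bandits with Knapsack constraint} (CBwK). Each arm has a known cost, there is one budget for the whole run, and the number of arms in a round is left to the algorithm.

Their running example is a crowdsourcing requester, and their question is how many workers she should hire for each task. They show that a fixed budget per round, or a fixed team size, can lose most of the reward. Those examples rest on unequal costs and apply even when the means are known. They leave open what the freedom to vary the team size is worth for \emph{learning}.

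The answer depends on how the workers' outcomes are related. Suppose that each worker has a skill vector in $\mathbb R^k$, and that each task is solved by exactly the workers in some halfspace. A large team on one task then reveals approximately how all the other workers would have done. A requester with a total budget can pay for such a team by skipping other tasks. It is not obvious that she should, since a large team uses the budget of many rounds and sees only one task.

We resolve this trade-off for every joint distribution $P$ of the reward vector $Z\in[0,1]^n$. For unit costs and $B=T$, the number of arms in the classical bound is replaced by
\begin{equation}\label{eq:I}
\cI(P)=\max_{A\subseteq\{1,\dots,n\}}\ \sum_{i\in A}\E\,\Var\big(Z_i\mid Z_{A\setminus i}\big).
\end{equation}
This equals $n/4$ for independent fair coins, and it is at most $k+1$ in the example above. It is not a function of the covariance matrix: it can be $O(\log n)$ for pairwise independent coins.

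\subsection{Contribution}

To our knowledge, this is the first characterization of bandit regret under arbitrary dependence among simultaneously pulled arms.
\begin{enumerate}
\item We prove upper and lower bounds on the minimax regret around every $P$, for all costs $c_i$, budgets and horizons (Theorem~\ref{th:main}). Their leading terms differ by a factor $O(K^{3/2})$, where $K=2+\log_2\max\{1,T\sum_ic_i/B\}$. This factor does not grow with $T$ when $B/T$ is fixed. It is a constant when the budget pays for a constant fraction of all pulls.
\item We propose \survey, which converts any rule for predicting unobserved rewards into a regret bound (Theorem~\ref{th:upper}). A variant that learns the rule attains the same leading term without knowing $P$ (Theorem~\ref{th:fit}).
\item For binary rewards, we show that the VC dimension of the set of possible outcome vectors governs the regret (Corollary~\ref{cor:vc}).
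\item We show that algorithms with a cap on the pulls per round cannot obtain these rates (Proposition~\ref{prop:cap}). Teams of about $\sqrt n$ workers can be necessary at VC dimension two, with a budget of one worker per task.
\end{enumerate}

\section{Related Work}

Sankararaman and Slivkins \cite{SS} study semi-bandits with knapsacks. Zhou and Tomlin \cite{ZT} fix the number of plays per round. Luedtke et al.\ \cite{LKC} bound the expected cost of each round and obtain the optimal logarithmic regret, in terms of the marginal distributions. For CBwK, Das et al.\ \cite{DJG} state the bound $\tilde O(\sqrt{n\,OPT}+OPT\sqrt{n/\min\{B,T\}}+n)$. None of these bounds improves when the arms are dependent.

Covariance-adaptive semi-bandit algorithms were developed in \cite{DP,PPV,Zhou}. The gap-free bound of Zhou et al.\ \cite{Zhou} is at least $\sqrt{T\sum_i\Var Z_i}$. Gupta et al.\ \cite{Gupta} pull one arm per round and assume known bounds on conditional means. Bubeck, Cohen and Li \cite{BCL} replace $n$ by the sparsity of the loss vectors.

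The closest works use simultaneous queries and charge for each of them. Saad, Blanchard and Verzelen \cite{Saad} treat best arm identification. Their main bounds involve the variances of differences of two arms, and they leave open a sharp lower bound for general covariances. Eldowa et al.\ \cite{Eldowa} use multi-point feedback to exploit a given similarity structure on the actions. We assume no such structure, our bounds capture nonlinear dependence among any number of arms, and our lower bound holds at each distribution.

We use several known tools. Our estimator is a randomized multilevel estimator in the sense of Rhee and Glynn \cite{RG}. Our update is optimistic mirror descent \cite{RS} with a power regularizer \cite{AB}, stabilized by a log-barrier as in \cite{BCL}. The leave-one-out argument in Lemma~\ref{lem:loo} comes from Haussler, Littlestone and Warmuth \cite{HLW}. The sum in \eqref{eq:I} appears in Haussler's proof of his packing bound \cite{Haussler}, where it is shown to be at most the VC dimension.

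\section{Preliminaries}

Let $\cN=\{1,\dots,n\}$ be the set of arms, with $n\ge2$. Arm $i$ has a known cost $c_i\in(0,1]$, and $c(S)=\sum_{i\in S}c_i$. There are $T\ge2$ rounds and a budget $B>0$. In round $t$ the algorithm selects a possibly empty super-arm $S_t\subseteq\cN$. A vector $Z_t\in[0,1]^n$ is then drawn from an unknown distribution $Q$, independently of everything else. The algorithm receives and observes $a_i+Z_{t,i}$ for each $i\in S_t$. It must satisfy $\sum_tc(S_t)\le B$ on every run. We write $N_i(t)$ for the number of pulls of arm $i$ in the first $t$ rounds, and $N_i=N_i(T)$.

The \emph{offset} $a_i$ is a known bonus or fee. We assume that the mean vector $\mu=a+\E_QZ$ lies in $[-1,1]^n$. The model of \cite{DJG} is the case $a=0$, so all our upper bounds apply to it. Offsets let us vary the means while the dependence stays fixed, as one does for Gaussian rewards with a given covariance.

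We use the parameters
\[
b=\frac BT,\qquad \kappa=\frac{c(\cN)}{\min_ic_i},\qquad \nu=\max\Big\{1,\frac{c(\cN)}b\Big\},\qquad K=2+\log_2\nu,\qquad L=1+\lceil\log_2T\rceil .
\]
Note that $\kappa\ge n$, with equality for equal costs.

\subsection{Regret}

The expected reward of an algorithm is $REW_{ALG}=\sum_i\mu_i\E N_i$. Let $ALG^*$ be an optimal algorithm that knows $\mu$, and let $REG_{ALG}=REW_{ALG^*}-REW_{ALG}\ge0$. The LP relaxation is
\[
OPT_{LP}=T\max_{x\in\cX}\mu\cdot x,\qquad \cX=\{x\in[0,1]^n: c\cdot x\le b\}.
\]
A vertex of $\cX$ has at most one fractional coordinate. Rounding down the pulls of that arm gives
\begin{equation}\label{eq:lp}
OPT_{LP}-1\le REW_{ALG^*}\le OPT_{LP}\le B/\min_ic_i .
\end{equation}

For a distribution $P$ on $[0,1]^n$, let $\cC(P)$ be the set of instances $(a,Q)$ with $\frac12\le dQ/dP\le\frac32$. The \emph{minimax regret around $P$} is
\[
REG^*(P)=\inf_{ALG}\ \sup_{(a,Q)\in\cC(P)}REG_{ALG},
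\]
where the algorithm is given $P$ and $a$, but not $Q$.

\subsection{Limiting the Number of Pulls per Round}

Our lower bounds use three standard facts about the Kullback--Leibler divergence.
\begin{itemize}
\item[(F1)] Run one algorithm under $(a,Q)$ and under $(a,Q')$. The divergence between the two histories is the expectation, under $Q$, of the sum over rounds of the divergence between the marginals of $Q$ and $Q'$ on $S_t$. Each summand is at most $KL(Q\|Q')$.
\item[(F2)] If $Q,Q'$ have densities $f,f'\ge\frac12$ with respect to $P$, then $KL(Q\|Q')\le\chi^2(Q\|Q')\le2\E_P(f-f')^2$.
\item[(F3)] The expectations of a $[0,M]$-valued variable under two distributions differ by at most $M\sqrt{KL/2}$.
\end{itemize}

Say that an algorithm has \emph{width} $w$ if $|S_t|\le w$ always. In this subsection costs are $1$, $B=T$ and $a=0$. Thus $ALG^*$ pulls one arm per round.

\begin{lemma}\label{lem:cap}
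Let $n\ge4$. Let $P$ be a distribution on $\{0,1\}^n$ whose coordinates have a common mean $p$, variance $v>0$ and nonpositive covariances. Suppose that, for some $\Lambda\ge1$,
\[
\sum_{j\in\cN}\Var\big(\E[Z_j\mid Z_S]\big)\le\Lambda v|S|\qquad\text{whenever }|S|\le w .
\]
If $T\ge n/(4v)$, every algorithm of width $w$ has regret at least $\frac18\sqrt{nvT/\Lambda}$ on some $(0,Q)\in\cC(P)$.
\end{lemma}

\begin{proof}
Let $\gamma=\frac14\sqrt{n/(\Lambda vT)}\le\frac12$ and $dQ_j/dP=1+\gamma(Z_j-p)$. Under $Q_j$, arm $j$ has mean $p+\gamma v$ and the other arms have mean at most $p$. The regret is therefore at least $\gamma v(T-\E_{Q_j}N_j)$.

The marginal of $Q_j$ on $S$ has density $1+\gamma(\E_P[Z_j\mid Z_S]-p)$. By (F1) and (F2), the divergences from the history under $P$ to the histories under $Q_1,\dots,Q_n$ sum to at most $2\gamma^2\Lambda vT$. By (F3) and Jensen's inequality,
\[
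\frac1n\sum_j\E_{Q_j}N_j\le\frac Tn+T\gamma\sqrt{\frac{\Lambda vT}n}\le\frac T2 .
\]
Hence some $Q_j$ gives regret at least $\gamma vT/2$.
\end{proof}

A set $\cH\subseteq\{0,1\}^n$ \emph{shatters} $A\subseteq\cN$ if its restriction to $A$ is all of $\{0,1\}^A$. Its VC dimension is the largest size of a shattered set.

\begin{proposition}\label{prop:cap}
Let $w\ge1$.
\begin{enumerate}
\item[(a)] For $T\ge n\ge4$, there is a set $\cH$ of VC dimension at most $(w+1)\log_2(2n)$ such that every algorithm of width $w$ has regret at least $\sqrt{nT}/16$ for some distribution on $\cH$.
\item[(b)] For a prime power $q$, $n=q^2+q+1$ and $T\ge n^2$, there is a set $\cH$ of VC dimension $2$ such that every algorithm of width $w$ has regret at least $\sqrt{qT/w}/16$ for some distribution on $\cH$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts $\cH$ is the support of the distribution to which we apply Lemma~\ref{lem:cap}.

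(a) Take a field of size $2^k\in[n,2n)$. Evaluate a uniformly random polynomial of degree at most $w$ at $n$ distinct points, and keep one fixed bit of each value. Any $w+1$ of these bits are independent and fair. So the lemma applies with $v=\frac14$ and $\Lambda=1$. Also $|\cH|\le(2n)^{w+1}$, which bounds the VC dimension.

(b) Let the arms be the points of a projective plane of order $q$, and let $Z$ be the indicator of a uniformly random line. Two points determine a line, so the VC dimension is $2$. We have $p=(q+1)/n$ and $\E Z_iZ_j=1/n<p^2$ for $i\ne j$. Hence the covariance matrix is at most $(q/n)I$, and $v=q(n-1)/n^2\ge q/(2n)$.

The vector $Z_S$ takes at most $1+|S|+\binom{|S|}2$ values. For $|S|\le w$, its centered functions therefore have an orthonormal basis $(f_k)$ of size at most $w|S|$. The covariance bound gives $\sum_j(\E Z_jf_k)^2\le q/n$ for each $k$. Consequently
\[
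\sum_j\Var\big(\E[Z_j\mid Z_S]\big)=\sum_k\sum_j(\E Z_jf_k)^2\le w|S|\frac qn\le2wv|S| .
\]
The lemma applies with $\Lambda=2w$.
\end{proof}

Corollary~\ref{cor:vc} will show that, without the cap, the regret is $\tilde O(\sqrt{wT}+n)$ in (a) and $\tilde O(\sqrt T)$ in (b).

\subsection{Residual Variances}

For $i\notin S$, define the \emph{residual} $s_i(S)\ge0$ by
\[
s_i(S)^2=\E_P\big(Z_i-\E_P[Z_i\mid Z_S]\big)^2 .
\]
It is nonincreasing in $S$, and $s_i(\emptyset)$ is the standard deviation of $Z_i$. For any family $e=(e_i(S))$ of nonnegative numbers, let
\[
\Phi_1(e)=\max_{x\in\cX}\sum_{i}x_i\,e_i(\emptyset),\qquad
\Phi_2(e)=\max_{A\subseteq\cN}\ \max_{x\in\cX}\ \sum_{i\in A}\sqrt{x_i}\;e_i(A\setminus i),
\]
and $\Phi(e)=\max\{\Phi_1(e),\Phi_2(e)\}$. We write $\Phi(P)=\Phi(s)$.

The term $\Phi_1$ reflects that only $T$ tasks exist, however many arms are observed on each. The term $\Phi_2$ is the cost of exploring the hardest group $A$, where each arm counts only with the noise that the rest of the group cannot explain. For unit costs and $B=T$, the Cauchy--Schwarz inequality and its equality case give $\Phi(P)^2=\cI(P)$.

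\section{Proposed Approaches}

\subsection{\survey}

A \emph{predictor} $\phi$ maps a set $S$ and the observations $Z_S$ to a guess $\phi(S)\in[0,1]^n$ of the whole vector $Z$, with $\phi_i(S)=Z_i$ for $i\in S$. Its errors under the true distribution are
\[
e_i(S)=\big(\E_Q(Z_i-\phi_i(S))^2\big)^{1/2}.
\]
The algorithm takes a predictor, a vector $\sigma\ge0$ and a number $\Psi>0$. We call these inputs \emph{valid} if
\begin{equation}\label{eq:valid}
e_i(S)\le\sigma_i\ \text{ for all }i,S,\qquad \max_{x\in\cX}\sigma\cdot x\le\Psi,\qquad \Phi_2(e)\le\Psi .
\end{equation}

If $B<c(\cN)$, the algorithm pulls nothing. Otherwise it maintains pull rates in the nonempty set $\cX_T=\{x\in\cX:x_i\ge1/T\ \forall i\}$. Let
\[
\omega_i=\sigma_i+\frac{\Psi c_i}b,\qquad \eta=\frac1{8\sqrt{KT}},\qquad
F_i(y)=-\frac{K^2}{K-1}\,\frac{\omega_i}{\eta}\,y^{1-1/K}-16L\ln y .
\]
Let $D$ be the Bregman divergence of $F(x)=\sum_iF_i(x_i)$. For the \emph{levels} $\ell=0,\dots,L-1$, let
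\[
\pi_\ell=\frac1{4L}+\frac{2^{-\ell/(2K)}}{16K},\qquad p_\ell=2^{-\ell}\pi_\ell .
\]
Since $1-2^{-y}\ge y/2$ on $[0,1]$, we have $\sum_{\ell\ge0}2^{-\ell/(2K)}\le4K$. Hence $\sum_\ell\pi_\ell\le\frac12$.

\begin{algorithm}[h]
\caption{\survey}\label{alg}
\begin{algorithmic}[1]
\STATE Set $m=a+\phi(\emptyset)$ and $z_1=\arg\min_{x\in\cX_T}F(x)$.
\FOR{rounds $t=1,\dots,T$}
\STATE $x_t=\arg\max_{x\in\cX_T}\{m\cdot x-D(x,z_t)\}$.
\STATE Draw independent uniform $U_1,\dots,U_n\in[0,1]$. Let $R_{-1}=\emptyset$ and $R_\ell=\{i:U_i\le2^\ell x_{t,i}\}$ for $\ell\ge0$.
\STATE Independently, choose level $\ell$ with probability $p_\ell$ and set $R=R_\ell$. With the remaining probability, choose no level and set $R=\emptyset$.
\STATE $S_t=R\cup\{i:N_i(t-1)<\sum_{\tau\le t}x_{\tau,i}\}$.
\STATE If $c(S_t)$ exceeds the remaining budget, stop. Otherwise pull $S_t$.
\STATE If level $\ell$ was chosen, compute $\xi_t=(\phi(R_\ell)-\phi(R_{\ell-1}))/p_\ell$ from this round's rewards. Otherwise set $\xi_t=0$.
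\STATE $z_{t+1}=\arg\max_{x\in\cX_T}\{(m+\xi_t)\cdot x-D(x,z_t)\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Steps 4 and 5 choose a \emph{survey} $R$. A survey of level $\ell$ is up to $2^\ell$ times larger than a usual team and about $2^\ell$ times rarer. Step 8 records how much the guess for \emph{every} arm changes when the team is doubled. Step 6 adds the arms that have fallen behind their planned number of pulls. This step matters for the hard budget, because the cost of surveys has a large variance. Each round needs two calls to the predictor and two separable concave maximizations with one knapsack constraint.

\subsection{\fit}\label{sec:fit}

When no predictor is available, we learn one. Let $\cF$ be a finite set of measurable functions $[0,1]^n\to[0,1]$ that contains a constant. Let $\cF_S$ consist of those that depend only on the coordinates in $S$. Put
\[
\Gamma=\ln(2n|\cF|T),\qquad T_0=\lceil(\Gamma T)^{1/3}\rceil .
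\]
The algorithm first pulls all arms for $T_0$ rounds. If the time or the budget does not allow this, it pulls nothing. For $i\notin S$, it takes as $\phi_i(S)$ the member of $\cF_S$ with the least empirical squared error for $Z_i$. Call this error $\hat e_i(S)^2$, and let $\bar e_i(S)^2=2\hat e_i(S)^2+2\Gamma/T_0$. It then starts a fresh copy of \survey\ with the original $B$ and $T$, $\sigma_i=\bar e_i(\emptyset)$ and $\Psi=\Phi(\bar e)$. It stops when the next round would exceed the actual time or budget. We make no claim about the running time of this variant.

\section{Regret Analysis}

\begin{theorem}\label{th:main}
For every distribution $P$ on $[0,1]^n$, all costs, and all $B$ and $T$,
\[
\frac1{256}\,\Phi(P)\sqrt T-n^2\ \le\ REG^*(P)\ \le\ 324\,K^{3/2}\,\Phi(P)\sqrt T+19\,\kappa L^2 .
\]
\end{theorem}

The upper bound is a case of the following guarantee.

\begin{theorem}\label{th:upper}
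With valid inputs, \survey\ satisfies
\[
OPT_{LP}-REW\le264\,K^{3/2}\,\Psi\sqrt T+19\,\kappa L^2 .
\]
\end{theorem}

\noindent\emph{Overview.} Section~\ref{sec:est} shows that the variance of the estimator is controlled by $\Psi$. Section~\ref{sec:md} deduces Theorem~\ref{th:upper}. Section~\ref{sec:lb} constructs hard instances and proves Theorem~\ref{th:main}. Section~\ref{sec:unknown} removes the knowledge of $P$.

In Sections~\ref{sec:est} and~\ref{sec:md} we first analyse the \emph{virtual run}, which never stops in Step 7. We write $\E_t$ for expectation given the history before round $t$.

\subsection{The Survey Estimator}\label{sec:est}

\begin{lemma}\label{lem:weights}
We have $\omega\cdot x\le2\Psi$ for all $x\in\cX$, and $\sum_{i\in A}e_i(A\setminus i)^2/\omega_i\le\Psi$ for all $A\subseteq\cN$.
\end{lemma}

\begin{proof}
The first claim is immediate from \eqref{eq:valid}. For the second, write $e_i=e_i(A\setminus i)$ and suppose that the sum is $W>\Psi$. Let $x_i=(\Psi/W)e_i^2/\omega_i^2$ on $A$, and $x_i=0$ elsewhere. Since $e_i\le\omega_i$, we have $x_i\le1$. Since $c_i\le b\omega_i/\Psi$, we have $c\cdot x\le b$. So $x\in\cX$, but $\sum_{i\in A}\sqrt{x_i}\,e_i=\sqrt{\Psi W}>\Psi$. This contradicts \eqref{eq:valid}.
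\end{proof}

Fix a round, write $x=x_t$, and let $V_\ell=\sum_i(x_i/\omega_i)\,\E_t\,e_i(R_\ell)^2$. The next lemma bounds this error by a quantity that halves whenever the team doubles, whatever the rates $x$ are.

\begin{lemma}\label{lem:loo}
$V_{-1}\le\Psi$, and $2^\ell V_\ell\le\Psi$ for $\ell\ge0$.
\end{lemma}

\begin{proof}
We have $V_{-1}\le\sigma\cdot x\le\Psi$. Let $\ell\ge0$. If $2^\ell x_i\ge1$, then $i\in R_\ell$ and $e_i(R_\ell)=0$. Otherwise $2^\ell x_i$ is the probability that $i\in R_\ell$, and this event is independent of $R_\ell\setminus i$. Also $e_i(R_\ell)\le e_i(R_\ell\setminus i)$, since the left side is zero when $i\in R_\ell$. In both cases,
\[
2^\ell x_i\,\E_t\,e_i(R_\ell)^2\le\E_t\big[\mathbf 1\{i\in R_\ell\}\,e_i(R_\ell\setminus i)^2\big].
\]
Divide by $\omega_i$, sum over $i$, and apply Lemma~\ref{lem:weights} with $A=R_\ell$.
\end{proof}

\begin{lemma}\label{lem:est}
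In every round, given the past:
\begin{enumerate}
\item[(a)] arm $i$ belongs to $R$ with probability at most $x_i/2$;
\item[(b)] $\E_t[m+\xi_t]=\mu$;
\item[(c)] $x_i|\xi_{t,i}|\le8L$;
\item[(d)] $\E_t\sum_ix_i^{1+1/K}\xi_{t,i}^2/\omega_i\le544K^2\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the probability is at most $\sum_\ell p_\ell2^\ell x_i\le x_i/2$. For (b), averaging over the level gives the telescoping sum $\phi(R_{L-1})-\phi(\emptyset)$. As $x_i\ge1/T$, we have $R_{L-1}=\cN$ and $\phi(R_{L-1})=Z_t$.

If $\phi_i(R_\ell)\ne\phi_i(R_{\ell-1})$, then $i\notin R_{\ell-1}$, and so
\begin{equation}\label{eq:small}
x_i<2^{1-\ell}.
\end{equation}
This also holds trivially for $\ell=0$. It gives $x_i|\xi_{t,i}|\le2/\pi_\ell\le8L$, which is (c).

For (d), \eqref{eq:small} gives $x_i^{1/K}\le\sqrt2\,2^{-\ell/K}$ on every nonzero term of level $\ell$. The squared difference of two guesses is at most twice the sum of their squared errors. By Lemma~\ref{lem:loo}, $2^\ell(V_\ell+V_{\ell-1})\le3\Psi$. The expectation in (d) is therefore at most
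\[
\sum_\ell\frac{\sqrt2\,2^{-\ell/K}}{\pi_\ell}\cdot2\cdot2^\ell(V_\ell+V_{\ell-1})
\le96\sqrt2\,K\Psi\sum_\ell2^{-\ell/(2K)}\le544K^2\Psi .\qedhere
\]
\end{proof}

\subsection{Upper Bound}\label{sec:md}

\begin{lemma}\label{lem:md}
For every $u\in\cX_T$, the virtual run satisfies
\[
\E\sum_{t=1}^T\mu\cdot(u-x_t)\le264K^{3/2}\Psi\sqrt T+16nL^2 .
\]
\end{lemma}

\begin{proof}
The optimality conditions in Steps 9 and 3 give
\begin{align*}
(m+\xi_t)\cdot(u-z_{t+1})&\le D(u,z_t)-D(u,z_{t+1})-D(z_{t+1},z_t),\\
m\cdot(z_{t+1}-x_t)&\le D(z_{t+1},z_t)-D(z_{t+1},x_t).
\end{align*}
Adding them and summing over $t$,
\begin{equation}\label{eq:omd}
\sum_t(m+\xi_t)\cdot(u-x_t)\le D(u,z_1)+\sum_t\big[\xi_t\cdot(z_{t+1}-x_t)-D(z_{t+1},x_t)\big].
\end{equation}

We bound the bracket one coordinate at a time. Write $x=x_{t,i}$ and $\xi=\xi_{t,i}$, and let $D_i$ be the divergence of $F_i$. The function $G(y)=\xi(y-x)-D_i(y,x)$ is concave. The barrier term and Lemma~\ref{lem:est}(c) give $G'(2x)\le\xi-8L/x\le0$. So it suffices to consider $y\le2x$. There,
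\[
F_i''(y)\ge\frac{\omega_i}{\eta\,y^{1+1/K}}\ge\frac{\omega_i}{4\eta\,x^{1+1/K}},
\qquad\text{hence}\qquad G(y)\le\frac{2\eta\,x^{1+1/K}\xi^2}{\omega_i}.
\]
By Lemma~\ref{lem:est}(d), each bracket has expectation at most $1088\,\eta K^2\Psi$.

Since $z_1$ minimizes $F$, we have $D(u,z_1)\le F(u)-F(z_1)$, and $F(u)\le16Ln\ln T\le16nL^2$. Since $\nu^{1/K}\le2$, considering $y\ge1/\nu$ and $y<1/\nu$ separately gives $y^{1-1/K}\le2(y+1/\nu)$. The constant vector $1/\nu$ lies in $\cX$. So Lemma~\ref{lem:weights} gives $\sum_i\omega_iz_{1,i}^{1-1/K}\le8\Psi$, and therefore $-F(z_1)\le16K\Psi/\eta$.

Take expectations in \eqref{eq:omd} and use Lemma~\ref{lem:est}(b). The resulting bound is $16K\Psi/\eta+1088\,\eta TK^2\Psi+16nL^2$, which equals the claimed one.
\end{proof}

\begin{lemma}\label{lem:queue}
In the virtual run, $Y_i(t)=N_i(t)-\sum_{\tau\le t}x_{\tau,i}$ satisfies $Y_i(t)\ge0$ and $\E Y_i(T)\le2L$.
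\end{lemma}

\begin{proof}
Write $x=x_{t,i}$ and assume inductively that $Y_i(t-1)\ge0$. If $Y_i(t-1)<x$, the arm is pulled and $Y_i(t)\in[0,1)$. Otherwise $Y_i(t)=Y_i(t-1)-x+\mathbf 1\{i\in R\}\ge0$, and Lemma~\ref{lem:est}(a) gives
\[
\E_t\exp Y_i(t)\le\exp\big(Y_i(t-1)-x\big)(1+x)\le\exp Y_i(t-1).
\]
So $\E\exp Y_i(t)$ grows by at most $3$ per round. Jensen's inequality gives $\E Y_i(T)\le\ln(1+3T)\le2L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
If $B<c(\cN)$, then $OPT_{LP}\le\kappa$ by \eqref{eq:lp}. Otherwise let $x^*$ solve the LP and put $u_i=\max\{1/T,(1-c(\cN)/B)x_i^*\}$. Then $u\in\cX_T$, and \eqref{eq:lp} gives $T\mu\cdot u\ge OPT_{LP}-\kappa-n$.

By Lemma~\ref{lem:queue}, the virtual run earns at least $\E\sum_t\mu\cdot x_t-2nL$. Its cost is at most $B+c\cdot Y(T)$. If the real run stops early, it has spent more than $B-c(\cN)$. The pulls that it misses then cost at most $c\cdot Y(T)+c(\cN)$. Their expected number is at most $\kappa(2L+1)$, and each has mean at most $1$.

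Combine these bounds with Lemma~\ref{lem:md}. The additive terms total at most $\kappa(16L^2+4L+3)\le19\kappa L^2$, since $L\ge2$.
\end{proof}

\subsection{Lower Bound}\label{sec:lb}

Write $\Phi=\Phi(P)$, and assume in the next two lemmas that $\Phi\sqrt T\ge16n^2$. Each lemma selects a group $A$ and a random distribution $Q$ with $|dQ/dP-1|\le\frac14$. The offsets are not random. For $j\notin A$ we always take $a_j=-\E_PZ_j-\frac12$, so that $\mu_j\in[-\frac34,-\frac14]$.

\begin{lemma}\label{lem:lb2}
If $\Phi_2(s)\ge\Phi/2$, every algorithm has $OPT_{LP}-REW\ge\Phi\sqrt T/128$ on some instance in $\cC(P)$.
\end{lemma}

\begin{proof}
Take $A$ and $x$ attaining $\Phi_2(s)$, and delete from $A$ the arms whose term is below $\Phi/(4n)$. Deletion can only increase the remaining residuals. With $s_i=s_i(A\setminus i)$ for the new set $A$,
\[
\sqrt{x_i}\,s_i\ge\frac\Phi{4n}\quad(i\in A),\qquad\sum_{i\in A}\sqrt{x_i}\,s_i\ge\frac\Phi4 .
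\]

\emph{The instances.} For $i\in A$, let
\[
h_i=Z_i-\E_P[Z_i\mid Z_{A\setminus i}],\qquad\Delta_i=\frac{s_i}{2\sqrt{x_iT}},\qquad\bar x_i=\min\Big\{1,\frac b{c_i}\Big\},\qquad q_i=\frac{x_i}{4\bar x_i}\le\frac14 .
\]
Draw independent bits $g_i$ with means $q_i$, and set
\[
\frac{dQ_g}{dP}=1+\sum_{i\in A}g_i\,\frac{2\Delta_i}{s_i^2}\,h_i,\qquad a_i=-\E_PZ_i-\Delta_i .
\]
Each $h_i$ is centered with $|h_i|\le1$, and $\sum_i2\Delta_i/s_i^2\le4n^2/(\Phi\sqrt T)\le\frac14$. So this is a density of the required kind, and $\sum_i\Delta_i\le\frac18$.

The function $h_i$ is orthogonal to every function of $Z_{A\setminus i}$, and $\E_Ph_iZ_i=s_i^2$. This has two consequences. First, $\mu_i=(2g_i-1)\Delta_i$ for $i\in A$. Second, the distribution of $Z_{A\setminus i}$ does not depend on $g_i$.

\emph{The optimum.} Let $y_i=g_i\bar x_i$ on $A$, and $y_i=0$ elsewhere. Then $c_iy_i\le b$ and $\E[c\cdot y]\le b/4$. By Markov's inequality, given $g_i=1$ we have $c\cdot y\le2b$ with probability at least $\frac34$. On that event $y/2\in\cX$. Hence
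\begin{equation}\label{eq:opt}
\E\,OPT_{LP}\ge T\sum_{i\in A}\Delta_i\cdot\frac{\bar x_i}2\cdot q_i\cdot\frac34=\frac3{32}\,T\sum_{i\in A}\Delta_ix_i .
\end{equation}

\emph{The algorithm.} Let $N_{\rm out}=\sum_{j\notin A}N_j$. Fix $i\in A$, let $\E^0$ and $\E^1$ condition on $g_i=0$ and $g_i=1$, and put $M=\E^0[N_i+N_{\rm out}]$.

Fix the other bits and compare the two values of $g_i$. A round with $S_t\subseteq A\setminus i$ contributes no divergence. By (F2), any other round contributes at most $8\Delta_i^2/s_i^2=2/(x_iT)$. There are at most $N_i+N_{\rm out}$ such rounds. Also $N_i\le T\bar x_i$ on every run. Apply (F1) and (F3), and average over the other bits using Jensen's inequality:
\[
\E^1N_i\le\E^0N_i+T\bar x_i\sqrt{M/(x_iT)} .
\]
Using $\frac14\sqrt{x_iTM}\le x_iT/32+M/2$, we obtain
\[
\frac{\E[\mu_iN_i]}{\Delta_i}=q_i\E^1N_i-(1-q_i)\E^0N_i\le\frac14\sqrt{x_iTM}-\frac12\E^0N_i\le\frac{x_iT}{32}+\frac12\E^0N_{\rm out}.
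\]
Now $\E^0N_{\rm out}\le\frac43\E N_{\rm out}$ and $\sum_i\Delta_i\le\frac18$, while each pull outside $A$ loses at least $\frac14$. So
\[
\E\,REW\le\frac T{32}\sum_{i\in A}\Delta_ix_i+\Big(\frac1{12}-\frac14\Big)\E N_{\rm out}\le\frac T{32}\sum_{i\in A}\Delta_ix_i .
\]
Subtracting this from \eqref{eq:opt} leaves $\frac{\sqrt T}{32}\sum_{i\in A}\sqrt{x_i}\,s_i\ge\Phi\sqrt T/128$.
\end{proof}

\begin{lemma}\label{lem:lb1}
If $\Phi_2(s)<\Phi/2$, every algorithm has $OPT_{LP}-REW\ge\Phi\sqrt T/256$ on some instance in $\cC(P)$.
\end{lemma}

\begin{proof}
Here $\Phi=\Phi_1(s)$. Take a vertex $x$ attaining it and let $A=\{i:x_i=1\}$. A fractional coordinate $j$ contributes $x_js_j(\emptyset)\le\sqrt{x_j}\,s_j(\emptyset)\le\Phi_2(s)$. Hence $c(A)\le b$ and $\sum_{i\in A}s_i(\emptyset)\ge\Phi/2$.

Let $\Sigma$ be the covariance matrix of $P$, and put $\rho=(\Phi/(4n))^2$ and $r=1/(8\sqrt T)$. Draw $\theta$ uniformly from the sphere of radius $r\sqrt n$ in $\mathbb R^n$, and set
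\[
\frac{dQ_\theta}{dP}=1+f_\theta,\qquad f_\theta=\theta^\top(\Sigma+\rho I)^{-1/2}(Z-\E_PZ),\qquad a_i=-\E_PZ_i\quad(i\in A).
\]
Then $|f_\theta|\le rn/\sqrt\rho\le\frac14$. The map $\theta\mapsto f_\theta$ is linear, and $\E_Pf_\theta^2\le\|\theta\|^2$ for all $\theta\in\mathbb R^n$.

For $i\in A$ we have $\mu_i=v_i\cdot\theta$, where $v_i$ is row $i$ of $\Sigma(\Sigma+\rho I)^{-1/2}$. Since $\lambda^2/(\lambda+\rho)\ge\lambda-\rho$ for $\lambda\ge0$, we have $\|v_i\|^2\ge\Sigma_{ii}-\rho$. So $\|v_i\|\ge s_i(\emptyset)-\sqrt\rho$ and $\sum_{i\in A}\|v_i\|\ge\Phi/4$.

The budget suffices to pull all of $A$ in every round, and the other arms have negative means. Therefore
\[
OPT_{LP}-REW\ge\sum_{i\in A}J_i(\theta),\qquad J_i(\theta)=T\max\{\mu_i,0\}-\mu_i\E_\theta N_i\ge0 .
\]
Fix $i$ with $v_i\ne0$. Let $u=v_i\cdot\theta/\|v_i\|$, and let $\theta'$ be the reflection of $\theta$ in the hyperplane orthogonal to $v_i$. Reflection reverses the sign of $\mu_i$. By (F1) and (F2), the two histories have divergence at most $8Tu^2$. By (F3),
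\[
J_i(\theta)+J_i(\theta')\ge T\|v_i\|\,|u|\,\big(1-2|u|\sqrt T\big).
\]
We have $\E u^2=r^2$ and $\E u^4\le3r^4$, so $\E|u|\ge r/2$ by H\"older's inequality. As $\theta'$ has the same distribution as $\theta$,
\[
\E J_i\ge\tfrac12T\|v_i\|\big(r/2-2r^2\sqrt T\big)=\|v_i\|\sqrt T/64 .
\]
Summing over $A$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If $\Phi\sqrt T<16n^2$, the claimed lower bound is negative. Otherwise it follows from Lemmas~\ref{lem:lb2} and~\ref{lem:lb1} and \eqref{eq:lp}.

For the upper bound, if $\Phi=0$ then $P$ is a point mass and $\mu$ is known. Otherwise use the predictor $\phi_i(S)=\E_P[Z_i\mid Z_S]$. As $dQ/dP\le\frac32$, its errors satisfy $e_i(S)\le\sqrt{3/2}\,s_i(S)$. So $\sigma_i=\sqrt{3/2}\,s_i(\emptyset)$ and $\Psi=\sqrt{3/2}\,\Phi$ are valid throughout $\cC(P)$, and Theorem~\ref{th:upper} applies.
\end{proof}

\noindent\emph{Remark.} A negative mean can be read as a return below that of a safe option. The means in both constructions lie in $[-\frac34,\frac14]$. For unit costs, add $\frac34$ to every offset and append $\lceil b\rceil$ arms with constant reward $\frac34$. This leaves $\Phi$ unchanged, raises $OPT_{LP}$ by $3B/4$, and raises the reward of an algorithm by at most $3B/4$. Both lemmas then hold with all means in $[0,1]$.

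\subsection{Unknown Dependence}\label{sec:unknown}

Let $e^{\cF}_i(S)^2=\min_{f\in\cF_S}\E_Q(Z_i-f(Z))^2$.

\begin{theorem}\label{th:fit}
On every instance, \fit\ has regret at most
\[
528\,K^{3/2}\,\Phi(e^{\cF})\sqrt T+O\big(\kappa(K^{3/2}+L^2)(\Gamma T)^{1/3}\big).
\]
Moreover, there is a choice of $\cF$ depending only on $n$ and $T$ such that, for every $P$ and fixed $c$ and $b$,
\[
\limsup_{T\to\infty}\ \sup_{\cC(P)}\frac{REG}{\sqrt T}\le650\,K^{3/2}\,\Phi(P).
\]
\end{theorem}

\begin{proof}
If the first $T_0$ rounds are not feasible, then $OPT_{LP}\le\kappa T_0$ and we are done.

A variable $Y\in[0,1]$ satisfies $\E\exp Y\le\exp(2\E Y)$ and $\E\exp(-Y)\le\exp(-\E Y/2)$. Let $\hat Y$ be its average over $T_0$ samples and let $\delta=\Gamma/T_0$. By Markov's inequality, each of the bounds $\hat Y\le2\E Y+\delta$ and $\E Y\le2\hat Y+2\delta$ fails with probability at most $\exp(-\Gamma)$. Apply this to $Y=(Z_i-f(Z))^2$ for all $i$ and $f$. With probability at least $1-1/T$, the learned predictor satisfies
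\[
e_i(S)\le\bar e_i(S)\le2e_i^{\cF}(S)+2\sqrt\delta\qquad\text{for all }i\notin S .
\]
Also $\bar e_i(S)\le\bar e_i(\emptyset)$. So on this event the inputs are valid, and $\Psi\le2\Phi(e^{\cF})+2n\sqrt\delta$. The complementary event adds at most $2n$ to the regret.

The initial rounds earn at least $-nT_0$. They cause \survey\ to miss at most $nT_0$ pulls for lack of time, or $\kappa(T_0+1)$ pulls for lack of budget. The first claim follows from Theorem~\ref{th:upper} and $\sqrt{\delta T}\le(\Gamma T)^{1/3}$.

For the second claim, let $\cF^k$ be the set of functions that are constant on dyadic cubes of side $2^{-k}$ and take values in $[0,1]$ that are multiples of $2^{-k}$. Let $k\to\infty$ so slowly that $\ln|\cF^k|\le T^{1/4}$ for large $T$. The second term of the bound is then $o(\sqrt T)$. By martingale convergence, the best error in $\cF^k_S$ under $P$ tends to $s_i(S)$, for each of the finitely many pairs $(i,S)$. Throughout $\cC(P)$, the errors are at most $\sqrt{3/2}$ times those under $P$.
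\end{proof}

\section{Consequences for Specific Reward Models}

In this section costs are $1$ and $B\ge T$, so $K=O(\log n)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Phi_2(e)^2\le b\,\max_A\sum_{i\in A}e_i(A\setminus i)^2 .
\end{equation}

\subsection{Binary Rewards}

We use the guarantee of the one-inclusion graph predictor.

\begin{proposition}[\cite{HLW,Haussler}]\label{prop:hlw}
If $\cH\subseteq\{0,1\}^n$ has VC dimension $d$, there is a binary predictor $\phi$ with the following property. For every $Z\in\cH$ and every $A\subseteq\cN$, at most $d$ arms $i\in A$ have $\phi_i(A\setminus i)\ne Z_i$.
\end{proposition}

\begin{corollary}\label{cor:vc}
Let $\cH$ be a known set of VC dimension $d\ge1$. There is an algorithm that, for every distribution on $\cH$ and all offsets, has regret
\[
O\Big(\sqrt{(d+B/T)\,B}\,\log^{3/2}n+n\log^2T\Big).
\]
If $B\le dT$, every algorithm has worst-case regret at least $\sqrt{dB}/512-n^2$ over these instances.
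\end{corollary}

\begin{proof}
Use the predictor of Proposition~\ref{prop:hlw}. Under any distribution on $\cH$, the sums in \eqref{eq:cs} are at most $d$. So $\sigma_i=1$ and $\Psi=\max\{b,\sqrt{db}\}$ are valid, and Theorem~\ref{th:upper} applies.

For the lower bound, take a shattered set $A$ of size $d$, and a distribution $P$ on $\cH$ under which $Z_A$ is uniform. The rates $x_i=b/d$ on $A$ give $\Phi(P)\ge\sqrt{db}/2$. Apply Theorem~\ref{th:main}.
\end{proof}

Offsets are needed for a lower bound that holds for \emph{every} $\cH$, since some arm might always succeed. The upper bound and Proposition~\ref{prop:cap} do not need them.

\medskip
\noindent\emph{Remark.} A simpler predictor returns any member of $\cH$ that agrees with the observations. A vector that differs from $Z$ on a set $E$ agrees with it on $R_\ell$ with probability at most $\exp(-2^\ell\sum_{i\in E}x_i)$. A union bound over $\cH$, together with $\omega_i\ge\Psi/b$, gives $2^\ell V_\ell\le(b/\Psi)(1+\ln|\cH|)$. The condition on $\Phi_2$ is used only through Lemma~\ref{lem:loo}. So the upper bound holds for this predictor with $1+\ln|\cH|=O(d\log n)$ in place of $d$. For the halfspace example of the introduction, with known skill vectors, each prediction is one linear program.

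\subsection{Other Forms of Dependence}

Theorem~\ref{th:main} and \eqref{eq:cs} give $REG^*(P)=\tilde O\big(\sqrt{(\cI(P)+B/T)B}+n\big)$. Three bounds on $\cI(P)$ follow directly.
\begin{itemize}
\item \emph{Low rank.} If the covariance has rank $k$, then $\cI(P)\le k/4$. Indeed, the centered rewards of the arms of $A$ with nonzero residual are linearly independent.
\item \emph{Low entropy.} If $Z$ is discrete with entropy $H(Z)$ in nats, then $\cI(P)\le H(Z)/2$. Applying (F3) to point masses gives $\Var Y\le H(Y)/2$ for discrete $Y\in[0,1]$. The chain rule gives $\sum_{i\in A}H(Z_i\mid Z_{A\setminus i})\le H(Z)$.
\item \emph{Sparsity.} If at most $k$ coordinates of $Z$ are nonzero, then $\cI(P)\le\E\|Z\|^2\le k$. This agrees with the rate of \cite{BCL}.
\end{itemize}

\section{Conclusion}

We determined what a total budget is worth for learning in CBwK. Up to logarithmic and lower-order terms, the regret is set by the number of tasks and by the group of arms that predict one another worst. The number of arms matters only through this quantity, which for binary rewards is bounded by a VC dimension. Attaining the rate can require rare, very large super-arms, which a hard budget per round forbids.

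Three questions remain. We do not know the best exponent of $K$ in Theorem~\ref{th:main}. When the dependence is unknown, the lower-order term in Theorem~\ref{th:fit} grows with $\ln|\cF|$, which is exponential in $n$ or worse for unrestricted predictors, and we have no matching lower bound for it. Finally, it would be interesting to extend the characterization to random costs and to non-additive team rewards.

\end{document}
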